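\documentclass[12pt, letterpaper]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\begin{center}
{\large \bf Compact Convex Plane Regions That Admit\\ A Yakubovich Lemma}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center} {\bf Abstract} \end{center}
Let $K \subset \bC$ be a compact convex region with nonempty interior.
Fix a single-input linear system, and require the frequency response of a
complex-valued quadratic form to stay in $K.$ We ask when this constraint
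on the form is equivalent to one finite linear matrix inequality (LMI),
auxiliary variables being allowed. This is so for all systems if and only
if $K$ is semialgebraic, each arc of its boundary continues locally past its
endpoints as a nonsingular analytic arc that avoids the interior of $K,$
and these arcs have inflections only at corners of $K.$ The same criterion
applies to polynomial curves of bounded degree that lie in $K.$ For
example, a rectangle with rounded corners admits no Yakubovich lemma,
although the region itself has an LMI description. As applications, we show
that the S-procedure with one indefinite constraint and one scalar parameter
has no exact finite LMI form for data of degree ten, and that the Yakubovich
lemma for matrix frequency-domain inequalities does not extend to two inputs.

\section{Introduction}

The Yakubovich lemma \cite{Yakubovich} replaces an infinite family of
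inequalities, indexed by frequency, with one LMI. T.~Iwasaki and S.~Hara
\cite{IH} extended it to frequencies on a segment or a circular arc.
S.V.~Gusev \cite{Gusev} formulated a version for matrix frequency-domain
inequalities. He combined it with the existence of polynomial solutions of
strict parameter-dependent LMIs (see also P.-A.~Bliman \cite{Bliman}) and
thereby reduced such an LMI to a sequence of parameter-independent ones.

These results suggest varying the set of admissible \emph{values} of the
frequency response. Suppose the response must lie in a convex region
$K \subset \bC.$ If $K$ is given by an LMI in two real variables, this is a
matrix frequency-domain inequality, and its strict form is covered by
\cite[Theorem~5]{Gusev}. Such regions are rather special \cite{HV}.
However, C.~Scheiderer \cite{Sch1} proved that \emph{every} convex
semialgebraic set in the plane is described by an LMI with auxiliary
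variables. For any such region, therefore, the constraint is a
parameter-dependent LMI whose parameter is the frequency. When can the
resulting sequence of sufficient conditions be replaced by one exact LMI,
of whatever form?

Theorem~\ref{main} answers this question for compact regions with nonempty
interior. The answer is a local condition on the boundary. Corners between
nonsingular arcs are harmless, and so are points of zero curvature on an
analytic boundary. A tangential junction of a segment and a circular arc
rules out every LMI. Whenever the condition holds, an LMI is obtained by
applying the two steps of \cite{Gusev} locally, to a suitably chosen
description of $K.$ We give no estimate of its size.

The closest positive result that we know is due to F.~Guo and X.~Sun
\cite{GS}. It gives an exact LMI for an SOS-convex polynomial constraint
indexed by a segment. We need no such assumption, and the algebraic curve
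containing the boundary may have several branches through a boundary point.
In the negative direction, non-exposed faces and certain singular points
were known to prevent exactness of Lasserre relaxations of a set
\cite{NPS, GN}. In the plane these obstacles are avoided by choosing another
representation \cite{Sch1}. We show that they cannot be avoided once a
parameter is present. The first convex semialgebraic sets without an LMI
description were found by Scheiderer \cite{Sch2}; further examples are given
in \cite{Fawzi, BKT}. Our necessity proof starts from the method of these papers.

Two consequences concern the other objects of \cite{Gusev}: the
parameter-dependent S-procedure, and the single-input hypothesis in the
lemma for matrix frequency-domain inequalities. They are stated in Section~7.

\section{Yakubovich Lemma for a convex region}

A subset of a finite-dimensional real space is called \emph{representable}
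(or a spectrahedral shadow) if it has the form
$\{ g \mid \exists h : L(g,h) \ge 0 \},$ where $L$ is an affine map into
Hermitian matrices. Sets defined in this way by strict LMIs are
representable too. We use the following known facts.
Representability is preserved by affine images and preimages, finite
intersections, closure \cite{GN}, and the convex hull of finitely many
compact sets \cite{HN}. The symmetric matrix polynomials of given size and
bounded degree that are positive semidefinite on a segment form a
representable set. This last fact follows from the matrix Markov--Luk\'acs
theorem \cite{DS}, and is the nonstrict polynomial counterpart of
\cite[Theorem~5]{Gusev}.

Hereafter a \emph{region} is a closed convex set $K \subset \bC = \bR^2$
with nonempty interior. Let $A \in \bC^{n\times n},$ $B \in \bC^{n\times 1}.$
Let $\Gamma$ be a circle or a line in $\bC \cup \{\infty\},$ or a closed arc
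of one, that contains no eigenvalue of $A.$ Consider the frequency-domain
inclusion
\begin{equation}
z(\lambda)^* G z(\lambda) \in K \quad \forall \lambda \in \Gamma,
\qquad
z(\lambda) = \begin{pmatrix} (\lambda I - A)^{-1} B \\ 1 \end{pmatrix}.
\label{fdi}
\end{equation}
The unknown matrix $G \in \bC^{(n+1)\times(n+1)}$ need not be Hermitian.
The classical lemma corresponds to a half-plane $K.$ If only the last row
of $G$ is nonzero, then \eqref{fdi} confines a Nyquist plot to $K.$

The polynomial counterpart of \eqref{fdi} is the set
$$
\cE_d(K) = \{ \theta \in \bR[p]^2 \mid \deg \theta \le d, \;
\theta(p) \in K \;\; \forall p \in [-1,1] \}.
$$

Choose affine coordinates $x, y$ centered at a boundary point of $K,$ with
the positive $y$-axis entering the interior. Near the origin $K$ is the
epigraph of a convex function $\psi.$ The point is called \emph{regular} if
$$
\psi = \max(\psi_1, \psi_2)
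$$
near zero, where $\psi_1, \psi_2$ are real analytic, vanish at zero, and
\begin{center}
either $\psi_1'(0) \ne \psi_2'(0),$ \quad or both functions are convex near zero.
\end{center}
The case $\psi_1 = \psi_2$ is allowed. In coordinate-free terms, each of the
two boundary arcs at the point continues as a nonsingular analytic arc that
locally avoids the interior of $K;$ and, unless the point is a corner,
neither arc has an inflection there.

\begin{theorem} \label{main}
Let $K$ be a compact region. The following statements are equivalent:

{\rm 1.} For all $n, A, B, \Gamma$ as above, the set of matrices $G$
satisfying \eqref{fdi} is representable.

{\rm 2.} The set $\cE_d(K)$ is representable for every $d.$

{\rm 3.} The region $K$ is semialgebraic and all its boundary points are regular.
\end{theorem}

To see that 1 implies 2, let $\Gamma$ be the imaginary axis together with
$\infty,$ and take the stable system with
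$z(\lambda) = ((\lambda+1)^{-1}, \ldots, (\lambda+1)^{-d}, 1)^\top.$
For diagonal $G$ the function $z^*Gz$ is an arbitrary complex polynomial
of degree at most $d$ in $|\lambda+1|^{-2} \in [0,1].$
Sections 3 and 4 show that 2 implies 3. Sections 5 and 6 show that 3 implies 1.

\section{Sums of squares generated by an LMI}

In this section and the next, $K$ is a semialgebraic region, possibly
unbounded, and $x, y, \psi$ are as above. For small $x \ge 0$ the function
$\psi$ is a convergent Puiseux series. For small $s > 0$ the affine function
\begin{equation}
\ell_s(x,y) = y - \psi(s) - \psi'(s)(x - s)
\label{ell}
\end{equation}
is nonnegative on $K.$

A \emph{Puiseux polynomial} is a finite real linear combination of monomials
$u^i s^\alpha$ with integer $i \ge 0$ and rational $\alpha \ge 0.$
Its \emph{$k$-degree} is the largest value of $i + k\alpha$ that occurs.

The next lemma uses the factorization argument of \cite{GPT} and the
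rescaling at a generic point from \cite{Sch2, Fawzi}. Only the parameter can
be made generic here, because the boundary point is prescribed.
Consequently fractional powers must be allowed, as in \cite{BKT}.

\begin{lemma} \label{sos}
If $\cE_d(K)$ is representable, then there are integers $D, J$ with the
following property. Let $k, \beta > 0$ and $\xi = \eta^k/|\ln \eta|.$
Let $\theta_\eta$ be polynomial curves of degree at most $d$ that map
$[-2/\eta, 2/\eta]$ into $K$ and tend to zero uniformly on this segment as
$\eta \to +0.$ Suppose that
$$
\xi^{-\beta} \ell_{\xi s}(\theta_\eta(u)) \to f(u,s)
$$
at every point of a set $\Sigma \subset \bR \times (0, \infty).$
Then $f = |h|^2$ on $\Sigma,$ where $h$ is a vector of $J$ Puiseux
polynomials of $k$-degree at most $k\beta/2,$ with all exponents in $D^{-1}\bZ.$
\end{lemma}

\begin{proof}
Since $\cE_d(K)$ has nonempty interior, its representing LMI $L \ge 0$ can
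be taken real and strictly feasible. The affine function
$\theta \mapsto \ell_s(\theta(p))$ is nonnegative on $\cE_d(K).$
By semidefinite duality it equals $\mathrm{tr}(L\,S(p,s)) + \sigma(p,s)$
with $S \ge 0,$ $\sigma \ge 0,$ and we may choose $S, \sigma$ semialgebraic.
Let $V$ be the span of $\sigma^{1/2}$ and the entries of $S^{1/2}.$
For every $\theta \in \cE_d(K),$ the entries of $L^{1/2}S^{1/2}$ and the
function $\sigma^{1/2}$ give
\begin{equation}
\ell_s(\theta(p)) = \sum_{j=1}^J g_j(p,s)^2, \qquad g_j \in V.
\label{fact}
\end{equation}

By the Puiseux theorem with a parameter \cite{Pawlucki}, for a generic
$p_0 \in (-1,1)$ there are $D$ and $\rho > 0$ such that every $g \in V$ has
an absolutely convergent expansion
$$
g(p,s) = \sum c_{i\alpha} (p - p_0)^i s^\alpha, \qquad
|p - p_0| \le \rho, \quad 0 < s \le \rho,
$$
with exponents $\alpha \in D^{-1}\bZ$ bounded below. A function that is
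bounded on this rectangle has no negative exponents. Since $V$ is
finite-dimensional, such functions satisfy
$|c_{i\alpha}| \le C \rho^{-i-\alpha} \sup |g|.$

Apply \eqref{fact} to $\theta(p) = \theta_\eta((p - p_0)/\eta).$ The $g_j$
are bounded uniformly in $\eta.$ Evaluate them at $(p_0 + \eta u, \xi s).$
For fixed $u, s$ the terms with $i + k\alpha > k\beta/2$ contribute
$O(\eta^{k\beta/2 + \varepsilon}) = o(\xi^{\beta/2})$ for some
$\varepsilon > 0.$ The remaining terms, divided by $\xi^{\beta/2},$ form a
vector $h_\eta$ of the required kind, and $|h_\eta|^2 \to f$ pointwise on
$\Sigma.$ The restrictions of $h_\eta$ to $\Sigma$ are pointwise bounded and
lie in a fixed finite-dimensional space. A subsequence therefore converges.
\end{proof}

Note that $\xi^\gamma Y \to 0$ uniformly on $[-2/\eta, 2/\eta]$ whenever
$\gamma > 0$ and $Y$ is a polynomial of degree at most $k\gamma.$

The integer $D$ is unknown, so we need obstructions that do not depend
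on it. They come from curves that pass through the boundary point several times.

\begin{lemma} \label{curve}
Let $P(u)$ be a polynomial of degree $n$ with $n$ distinct real zeros.
Let $f(u,t)$ be a Puiseux polynomial of $n$-degree less than $n,$ and let
$\mu \ge 0$ be rational. Suppose that $t^\mu f = |h|^2$ on the curve
$t = P(u) > 0,$ where $h$ is a vector of Puiseux polynomials whose
$n$-degree is at most half that of $t^\mu f.$ Then $f(u,t) \ge 0$ for all
$u \in \bR,$ $t > 0.$
\end{lemma}

\begin{proof}
Suppose that $g = \sum t^\alpha g_\alpha(u)$ has $\deg_u g < n$ and is
$O(t^\gamma)$ on the curve as $t \to 0.$ Then no exponent $\alpha < \gamma$
occurs in $g.$ Otherwise the coefficient of the least exponent would vanish
at all $n$ zeros of $P.$

Using the relation $P(u) = t$ we can make $\deg_u h < n$ without increasing
the $n$-degree. By the preceding observation $h = t^{\mu/2} \tilde h,$
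where $\tilde h$ has $n$-degree less than $n/2.$ The difference
$f - |\tilde h|^2$ has degree less than $n$ in $u$ and vanishes on the curve.
By the same observation it is identically zero.
\end{proof}

We shall twice use the polynomials
\begin{equation}
P_0 = (u^2 - 1)(u^2 - 4), \qquad f_0 = (2u - 3)^2 - \tfrac14.
\label{P0}
\end{equation}
We have $f_0(3/2) < 0,$ whereas $f_0 \ge c_0 \sqrt{P_0}$ on $\{P_0 \ge 0\}$
for some $c_0 > 0.$

\section{Irregular boundary points}

\begin{theorem} \label{nec}
Let $K$ be a region, not necessarily bounded. If $\cE_d(K)$ is representable
for every $d,$ then $K$ is semialgebraic and all its boundary points are regular.
\end{theorem}

We treat in turn an arc that continues into the interior, an inflection
that is not at a corner, and a singular arc.

\begin{lemma} \label{enter}
Suppose that $\psi = \psi_1$ for small $x \ge 0,$ where $\psi_1$ is analytic
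at zero. Suppose also that $\psi_1(x) - \psi(x) \ge c x^\kappa$ for small
$x < 0,$ where $c > 0$ and $\kappa \ge 2$ is even. Then $\cE_{4\kappa+2}(K)$
is not representable.
\end{lemma}

\begin{proof}
Let $\tilde\psi$ be the Taylor polynomial of $\psi_1$ of degree $\kappa.$
Put $k = 4,$ $\beta = \kappa + 1/2$ and
$$
\theta_\eta = (x, y) =
\bigl(\xi P_0, \; \tilde\psi(\xi P_0) + \xi^\beta P_0^\kappa f_0\bigr).
$$
Then $y - \psi_1(x) = x^\kappa(\xi^{1/2} f_0 + O(x)).$ Where $P_0 \ge 0$
this is nonnegative for small $\eta,$ since $\xi^{1/2} f_0 \ge c_0\sqrt{x}.$
Where $P_0 < 0$ it is $o(x^\kappa),$ uniformly. So $\theta_\eta$ maps
$[-2/\eta, 2/\eta]$ into $K.$ On the curve $s = P_0(u) > 0$ the limit in
Lemma~\ref{sos} is $s^\kappa f_0(u).$ If $\cE_{4\kappa+2}(K)$ were
representable, Lemmas \ref{sos} and \ref{curve} would give $f_0 \ge 0.$
\end{proof}

\begin{lemma} \label{flex}
Let $r \ge 3$ be odd. Suppose that $\psi(x) = c x^r + o(x^r)$ as $x \to +0,$
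where $c > 0,$ and that $\psi(x) = O(|x|^r)$ as $x \to -0.$
Then $\cE_{2r}(K)$ is not representable.
\end{lemma}

\begin{proof}
Assume the contrary, scale $y$ so that $c = 1,$ and put $a = (r-1)/2.$ Define
$$
X = u^2 - 1, \qquad Y = X^{r-1}\bigl(X + C(u - 2)^2\bigr).
$$
Then $Y \ge X^r$ everywhere, and $Y \ge (C-1)|X|^r$ where $X < 0$ if $C \ge 1.$
Fix a large $C$ and take $k = 2,$ $\beta = r.$ For suitable
$\varepsilon_\eta \to +0,$ Lemma~\ref{sos} applies to
$\theta_\eta = (\xi X, (1 + \varepsilon_\eta)\xi^r Y).$ It gives
$$
f(u,s) := Y - r X s^{r-1} + (r-1)s^r = |h(u,s)|^2
\quad \forall u \in \bR, \; s > 0,
$$
where $h = \sum s^\alpha h_\alpha(u)$ and $\deg h_\alpha \le r - 2\alpha.$

For any $\gamma > 0,$ along $s = \gamma |X|^{(r-1)/r}$ we have
$f = O(X^{r-1})$ as $u \to \pm 1.$ The functions $\gamma^\alpha$ are linearly
independent, so each term $|X|^{\alpha(r-1)/r} h_\alpha$ is $O(|X|^a).$
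Let $\alpha > 0,$ and let $j$ be the least nonnegative integer greater than
$a - \alpha.$ Then $X^j$ divides $h_\alpha.$ The quotient has degree at most
$r - 2\alpha - 2j < 1,$ so it is constant. Likewise $h_0 = X^a(e u + e_0)$
with constant vectors $e, e_0.$ Thus
$$
h = u X^a e + H(u,s), \qquad H \mbox{ even in } u.
$$
From $|h_0|^2 = Y$ we get $|e|^2 = 1 + C.$ The part of $f$ that is odd in $u$
equals $-4CuX^{r-1},$ whence $\langle e, H \rangle = -2CX^a.$ Therefore
$\langle e, h(2,s) \rangle = 2 \cdot 3^a \ne 0.$ This contradicts $f(2,3) = 0.$
\end{proof}

\begin{lemma} \label{sing}
If the Puiseux series of $\psi$ for $x \ge 0$ has a non-integer exponent,
then $\cE_d(K)$ is not representable for some $d.$
\end{lemma}

\begin{proof}
Write $\psi = \psi_0 + c x^\beta + o(x^\beta),$ where $\psi_0$ is a
polynomial, $c \ne 0,$ and $\beta > 1$ is a rational number with denominator
$q \ge 2.$ Assume that all $\cE_d(K)$ are representable.

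Let $X, Y$ be polynomials such that $X \ge 0$ and $Y \ge cX^\beta$ on $\bR,$
$\deg X \le k$ and $\deg Y \le k\beta.$ For suitable $\rho_\eta \to 1,$
Lemma~\ref{sos} applies to
$\theta_\eta = (\xi X, \psi_0(\xi X) + \rho_\eta \xi^\beta Y).$ Hence
\begin{equation}
Y(u) - c s^\beta = |h(u,s)|^2 \quad \mbox{on the curve } s = X(u) > 0,
\label{star}
\end{equation}
where $h$ has $k$-degree at most $k\beta/2.$ The integers $D, J$ depend on
$k,$ but not on $X, Y.$

In the first three cases below $X = P^{2j},$ where $P$ has degree $n$ and
$n$ distinct real zeros, and $k = \deg Y/\beta \ge 2jn.$ We put $s = t^{2j}$
and restrict \eqref{star} to $t = P(u) > 0.$ In the variables $u, t$ the
vector $h$ has $n$-degree at most $\deg Y/2.$ The constant $C$ is large
enough, and $\varepsilon > 0$ is small enough, to ensure $Y \ge cX^\beta.$

\emph{Case 1: $c > 0,$ $q \ge 3.$} Choose $j \ge 1$ with $2j\beta = \mu + 2/q,$
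$\mu$ even. Take $n = q$ and $Y = CP^\mu(1 + u^2).$ The left side of
\eqref{star} is
$$
t^\mu \bigl(C(1 + u^2) - c t^{2/q}\bigr).
$$

\emph{Case 2: $c < 0,$ $q \ge 3.$} Choose $j \ge 1$ with $2j\beta = \mu - 2/q,$
$\mu$ even. Take $n = 7$ and $Y = \varepsilon P^\mu(u^2 - 1).$ The left side is
$$
t^{2j\beta}\bigl(|c| + \varepsilon t^{2/q}(u^2 - 1)\bigr).
$$

\emph{Case 3: $c < 0,$ $\beta = r/2,$ $r$ odd.} Take $j = 1,$ $P = P_0$ and
$Y = cP_0^r + \varepsilon P_0^{r+1} f_0.$ The left side is
$t^{r+1}(\varepsilon f_0).$

In each case the product has $n$-degree $\deg Y.$ Its second factor has
$n$-degree less than $n$ and takes a negative value. This contradicts
Lemma~\ref{curve}.

\emph{Case 4: $c > 0,$ $\beta = r/2,$ $r$ odd.} Scale $y$ so that $c = 1,$
and put $a = (r-1)/2.$ We take $X$ to be a square $W^2$ and compare the two
branches $t = \pm W$ of the curve $t^2 = X.$ The argument ends in a conflict
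of signs, as does the known argument for the Horn form \cite[Example~3.4]{BKT}.

Define
$$
P_1 = \frac1C \prod_{i=1}^{r-1}(1 - \varepsilon i u), \qquad
P_2 = \prod_{i=1}^{r-1}(u - i), \qquad R_\pm = u^r P_1 \mp P_2.
$$
For large $C$ the polynomial $u^r \mp CP_2$ has $r$ simple real zeros:
$r - 1$ near the zeros of $P_2,$ and one large zero. Fix such a $C.$ For
small $\varepsilon > 0$ these zeros persist in $R_\pm.$ There are $r - 1$ more,
of order $1/\varepsilon,$ because
$\varepsilon^r R_\pm(v/\varepsilon) \to C^{-1} v^r \prod (1 - iv).$
So we can fix $\varepsilon$ such that all $2r - 1$ zeros of $R_\pm$ are real
and simple, and the same is true of $W = uP_1P_2.$ Put
$Y = \frac12 (P_1P_2)^{r-1}(u^{2r}P_1^2 + P_2^2).$ Then $\deg Y = 2r^2$ and
\begin{equation}
Y \mp W^r = \tfrac12 (P_1P_2)^{r-1} R_\pm^2 .
\label{YW}
\end{equation}
At a zero of $R_\pm$ we have $\pm W = u^{r+1}P_1^2 > 0.$

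Fix $n > 2r^2.$ Let $Q_\pm$ have degree $n$ and $n$ distinct zeros in
$\{\pm W > 0\}.$ Put $Q = Q_+Q_-,$ $\kappa = 2r + 4n,$ and, for small
$\delta \ge 0,$
$$
W_\delta = W(Q^2 - \delta), \qquad Y_\delta = Y(Q^2 - \delta)^{r-1}(Q^2 + \delta).
$$
Then $Y_\delta \ge |W_\delta|^r,$ $\deg W_\delta = \kappa - 1$ and
$\deg Y_\delta = \kappa r.$ Apply \eqref{star} to $W_\delta^2, Y_\delta$ with
$k = 2\kappa$ and $s = t^2.$ Using $t^2 = W_\delta^2,$ write
$h = \sum_{0 \le \alpha < 1} t^\alpha (h'_\alpha(u) + t h''_\alpha(u)),$
and put $h_\alpha^\pm = h'_\alpha \pm W_\delta h''_\alpha.$ We obtain
\begin{equation}
Y_\delta \mp W_\delta^r =
\Bigl| \sum_{0 \le \alpha < 1} (\pm W_\delta)^\alpha h_\alpha^\pm \Bigr|^2
\;\; \mbox{ where } \pm W_\delta > 0,
\qquad \deg h_\alpha^\pm \le \kappa\Bigl(\frac r2 - \alpha\Bigr),
\label{two}
\end{equation}
\begin{equation}
h_0^+(0) = h_0^-(0), \qquad \deg (h_0^+ - h_0^-) < \kappa r/2.
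\label{glue}
\end{equation}

For small $\delta > 0$ the $4n$ zeros of $Q^2 - \delta$ are real and are
simple zeros of $W_\delta.$ At each of them the sum in \eqref{two} vanishes
to order at least $a.$ Its terms have orders that are distinct modulo 1,
so $(Q^2 - \delta)^a$ divides every $h_\alpha^\pm.$

Now let $\delta \to 0.$ Since $W_0 = WQ^2$ has a simple zero, the functions
$(\pm W_0)^\alpha,$ $0 \le \alpha < 1,$ are linearly independent over
$\bR(u)$ on any interval where $\pm W_0 > 0.$ As $D$ and $J$ do not depend on
$\delta,$ it follows from \eqref{two} that the coefficients of $h_\alpha^\pm$
stay bounded. Passing to a subsequence, we get \eqref{two} and \eqref{glue}
for $\delta = 0,$ with all $h_\alpha^\pm$ divisible by $Q^{r-1}.$

At a zero of $Q_\pm$ the sum in \eqref{two} now vanishes to order at least
$r.$ So does each term with $\alpha \ge 1/2.$ The terms with $\alpha < 1/2$
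have orders distinct modulo 1, so for them $Q_\pm^r$ divides $h_\alpha^\pm.$
Compare these divisibilities with the bound
$\deg h_\alpha^\pm \le r^2 + 2nr - 4n\alpha.$ If $h_\alpha^\pm \ne 0,$ then
$$
\alpha \le \frac14 + \frac{r^2}{4n} < \frac38
\qquad \mbox{or} \qquad
\frac12 \le \alpha \le \frac12 + \frac{r^2}{4n} < \frac58 .
$$
Two such exponents have an integer sum only if both are $0$ or both are
$1/2.$ By linear independence, \eqref{two} implies
$$
|h_0^\pm|^2 \pm WQ^2 |h_{1/2}^\pm|^2 = Q^{2r}(Y \mp W^r).
$$
The zeros of $Q$ are real, so $h_0^\pm = Q^r b_\pm$ with $\deg b_\pm \le r^2.$
Writing $h_{1/2}^\pm = Q^{r-1} \tilde b_\pm$ and using \eqref{YW}, we get
\begin{equation}
|b_\pm|^2 \pm W |\tilde b_\pm|^2 = \tfrac12 (P_1P_2)^{2a} R_\pm^2 .
\label{last}
\end{equation}
The zeros of $R_\pm$ lie in $\{\pm W > 0\},$ and those of $P_1P_2$ lie on the
boundary of this set. Hence $b_\pm$ is divisible by $(P_1P_2)^a R_\pm,$ which
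has degree $r^2.$ Thus $b_\pm = (P_1P_2)^a R_\pm e_\pm$ with constant vectors
$e_\pm.$ They are nonzero by \eqref{last} at $u = 0.$

The polynomials $R_+$ and $R_-$ have the same leading coefficient, so the
second condition in \eqref{glue} gives $e_+ = e_-.$ But $R_+(0) = -R_-(0) \ne 0,$
so the first condition gives $e_+ = -e_-.$ This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nec}]
The set $K = \cE_0(K)$ is representable, hence semialgebraic. Fix a boundary
point. The three lemmas apply to both sides of it, after the change
$x \mapsto -x.$ By Lemma~\ref{sing}, $\psi = \psi_1$ for $x \ge 0$ and
$\psi = \psi_2$ for $x \le 0,$ where $\psi_1, \psi_2$ are analytic.
By Lemma~\ref{enter}, $\psi = \max(\psi_1, \psi_2)$ near zero.

Suppose that $\psi_1'(0) = \psi_2'(0).$ Subtracting a multiple of $x$ from
$y,$ we make both derivatives zero. If both functions vanish identically,
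the point is regular. Otherwise let $r$ be the smaller of their orders at
zero, say that of $\psi_1.$ The leading coefficient of $\psi_1$ is positive
because $\psi \ge 0.$ By Lemma~\ref{flex}, $r$ is even. Since
$\psi_2 \ge \psi_1$ for $x < 0,$ the function $\psi_2$ also has order $r$
and a positive leading coefficient. So both are convex near zero.
\end{proof}

\section{Parameter-dependent LMI at a regular point}

Let the origin be a regular point of a semialgebraic region $K.$ In this
section $\psi$ denotes the analytic function that describes the boundary
for $x \ge 0,$ continued analytically to $x < 0.$ We subtract its linear
part from $y,$ and assume that the arc is not straight. Then
$\psi = cx^r + \ldots$ with $c > 0,$ $r \ge 2.$ Put $m = y - \psi(x).$
By regularity, $m \ge 0$ on $K$ near the origin. If $r$ is odd, then the
origin is a corner, and hence
\begin{equation}
x + Cm \ge 0 \quad \mbox{on $K$ near the origin.}
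\label{corner}
\end{equation}
Hereafter $C$ denotes a positive constant that may change from line to line.

The function $m$ is not a polynomial, and the algebraic curve containing the
arc may have other branches through the origin. We separate them by means of
a third variable. Let $\Phi$ be an irreducible real polynomial with
$\Phi(x, \psi(x)) = 0,$ and let $\nu$ be the order of $\Phi_y(x, \psi(x))$ at
zero. Let $\tilde y$ be $y$ minus the Taylor polynomial of $\psi$ of degree
$\nu.$ On the arc $\tilde y = O(x^{\nu+1}).$ So, up to a constant factor,
$$
\Phi = x^{2\nu}\phi_0(x) + x^\nu \phi_1(x)\tilde y + \phi_2(x,y)\tilde y^2,
\qquad \phi_0(0) = 0, \quad \phi_1(0) = 1,
$$
where the $\phi_i$ are polynomials. Define
$$
b = x^\nu\phi_1 + \phi_2\tilde y, \qquad \zeta(x) = b(x, \psi(x))/x^\nu,
$$
$$
F_1 = \tilde y z + x^\nu \phi_0, \qquad F_2 = z^2 - \phi_1 z + \phi_0\phi_2 .
$$
The function $\zeta$ is analytic and $\zeta(0) = 1.$ Direct substitution gives
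\begin{equation}
x^\nu F_1(x, y, b/x^\nu) = \Phi, \qquad
x^{2\nu} F_2(x, y, b/x^\nu) = \phi_2 \Phi .
\label{F12}
\end{equation}
So the polynomials $F_1, F_2$ vanish on the curve $(x, \psi(x), \zeta(x)).$
Their Jacobian matrix with respect to $(y,z)$ at $(0,0,1)$ is the identity.

The next lemma describes the arc by an LMI that has a polynomial solution.
The idea of expanding a supporting function about its point of contact
comes from the work of J.W.~Helton and J.~Nie \cite{HN}.

\begin{lemma} \label{cert}
Let $C_0 > 0$ and
$\Omega = \{ (x,y,z) \mid (x,y) \in K, \; |z - \zeta(x)| \le C_0 m \}.$
There are $\delta > 0,$ a vector function $\varphi$ on $[0, \delta],$ and a
symmetric matrix polynomial $P(x,y,z)$ such that $P \ge 0$ on $\Omega$ near
$(0,0,1)$ and
$$
\ell_t(x,y) = \varphi(t)^\top P(x,y,z)\, \varphi(t) \quad \forall t \in [0, \delta].
$$
\end{lemma}

\begin{proof}
Let $\cA = \bR\{t\}[x,y,z],$ where $\bR\{t\}$ is the ring of convergent power
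series. Write $a(o)$ for the value of $a \in \cA$ at $(x,y,z,t) = (0,0,1,0).$
Let $T$ consist of the finite sums of elements $g^2 f$ and $t g^2 f,$ where
$g \in \cA$ and $f \in \bR[x,y,z]$ is nonnegative on $\Omega$ near $(0,0,1).$
The set $T$ is closed under addition and multiplication. Write $a \preceq a'$
if $a' - a \in T.$ It suffices to prove that $\ell_t \in T.$ Indeed, the
entries of $\varphi$ are then the coefficients of the elements $g,$
multiplied by $\sqrt{t}$ where necessary. We use three rules.

(i) \emph{If $a(o) > 0,$ then $a \in T.$}
The difference $a - a(o)$ is a sum of products $f(x,y,z)g(t),$ in each of
which one factor vanishes at $o.$ Given $\varepsilon > 0,$ choose
$\kappa > |f(o)|$ and $\kappa' > |g(0)|$ with $\kappa\kappa' = \varepsilon.$ Then
$2(\varepsilon + fg) = (\kappa + f)(\kappa' + g) + (\kappa - f)(\kappa' - g) \in T.$

(ii) \emph{If $\kappa > |a(o)|,$ then $\pm 2agh \preceq \kappa(g^2 + h^2)$
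for all $g, h \in \cA.$}
This follows from $(\kappa + a)(g \mp h)^2 + (\kappa - a)(g \pm h)^2 \in T.$

(iii) \emph{If $a_1(o) = 1$ and $a_2(o) = 0,$ then $a_1F_1 + a_2F_2 \in T.$}
On $\Omega$ we have $F_1 = m + o(m)$ and $F_2 = O(m)$ near $(0,0,1).$
So $F_1$ and $CF_1 \pm F_2$ belong to $T.$ The element in question is their
combination with the coefficients $a_1 - 1/2$ and $1/(4C) \pm a_2/2.$

Put $v = (x - t, y - \psi(t), z - \zeta(t)),$ and let $I \subset \cA$ be the
ideal generated by the entries of $v.$ The elements $v_1, F_1, F_2$ lie in
$I,$ and their linear parts in $v$ form an invertible matrix over $\bR\{t\}.$
Hence $I = (v_1, F_1, F_2) + I^2.$ By (ii),
$|v|^2 \preceq C(v_1^2 + F_1^2 + F_2^2 + |v|^4).$ By (i),
$C|v|^4 \preceq |v|^2/2.$ Therefore
\begin{equation}
|v|^2 \preceq C(v_1^2 + F_1^2 + F_2^2).
\label{v}
\end{equation}

Repeated use of the same description of $I$ gives
$$
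\ell_t = a_1F_1 + a_2F_2 + \sum_{i < 2r} c_i(t)(x - t)^i + R, \qquad R \in I^{2r}.
$$
Differentiating in $y$ and $z,$ we find $a_1(o) = 1,$ $a_2(o) = 0.$
Substituting $y = \psi(x),$ $z = \zeta(x),$ we find $c_0 = c_1 = 0$ and
$c_i = \psi^{(i)}(t)/i!$ for $i \ge 2.$ By (ii) and \eqref{v},
$-R \preceq C|v|^{2r} \preceq C(v_1^2 + F_1^2 + F_2^2)^r.$
Absorbing the multiples of $F_1^2, F_2^2$ into the first two terms, we obtain
$$
\ell_t \succeq a_1F_1 + a_2F_2 + (x - t)^2 (cE + E'), \qquad
E = \sum_{i=0}^{r-2} (i+1) x^{r-2-i} t^i .
$$
Here the values $a_1(o), a_2(o)$ are unchanged, and $E'$ belongs to the
ideal $(x,t)^{r-1}$ of $\bR\{t\}[x].$

Let $r$ be even. Since $(x - t)^2 E = x^r - t^r - rt^{r-1}(x - t)$ and
$E(1,1) > 0,$ the binary form $E$ is positive definite. So
$cE - \varepsilon(x^2 + t^2)^{r/2-1}$ is a sum of squares for some
$\varepsilon > 0.$ By (ii), $-E' \preceq \varepsilon(x^2 + t^2)^{r/2-1}.$
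Thus $cE + E' \in T,$ and (iii) completes the proof.

Let $r$ be odd. By \eqref{corner}, $\hat x = x + CF_1 \in T.$ Modulo $F_1,$
the element $cE + E'$ is a combination of the products $\hat x^{r-2-i}t^i$
with coefficients positive at $o.$ This combination belongs to $T$ by (i).
The remaining multiple of $(x - t)^2 F_1$ is absorbed into $a_1F_1,$ and
(iii) applies again.
\end{proof}

To use Lemma~\ref{cert} along a curve $(X(p), Y(p)),$ we need a third
coordinate $Z(p)$ that ranges over a fixed finite-dimensional space.
Let $w$ be a real polynomial without zeros in the complex disk $|p| \le 4,$
and let $\cR = \bR[p, 1/w].$ Choose $\varepsilon > 0$ such that $\psi$ and
$\zeta$ are holomorphic for $|x| < 2\varepsilon.$ Write $\|\cdot\|_s$ for the
maximum of the modulus on the disk $|p| \le s.$

\begin{lemma} \label{lift}
For every finite-dimensional subspace $\cV \subset \cR^2$ there are a
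constant $C_0$ and a finite-dimensional subspace $\cZ \subset \cR$ with the
following property. If $(X,Y) \in \cV$ and $\|X\|_4, \|Y\|_4 \le \varepsilon,$
then some $Z \in \cZ$ satisfies
$$
|Z - \zeta(X)| \le C_0 |Y - \psi(X)| \quad \mbox{on } [-1,1].
$$
\end{lemma}

\begin{proof}
Put $m = Y - \psi(X).$ All constants below are independent of $X, Y.$
We use the following consequence of the theorems of Montel and Hurwitz.

$(*)$ Suppose that a family of holomorphic functions in a disk is uniformly
bounded and does not have zero as a locally uniform limit. Then in any open
interval of radii there are finitely many radii $s,$ and there is a constant
$C,$ such that each function of the family has modulus at least $1/C$ on one
of the circles $|p| = s$ and has at most $C$ zeros inside that circle.

If $X = 0,$ take $Z = 1.$ Otherwise let $c_1, \ldots, c_l$ be the coordinates
of $X$ in a fixed basis, and put $\xi = \max |c_i|.$

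\emph{Step 1. There is $Z$ in a fixed finite-dimensional subspace of $\cR$
such that $\|Z - \zeta(X)\|_2 \le C\xi^{-\kappa}\|m\|_3,$ where $\kappa$ is a
fixed integer.}

Regard the coordinates on $\cV$ as indeterminates, and let $S_0$ be the ring
of real polynomials in them. Let $\mathfrak{a} \subset S_0$ be the ideal
generated by the coefficients of $\Phi(X,Y) \in S_0 \otimes \cR$ in a basis
of $\cR.$ Fix $i$ and put $S = (S_0/\mathfrak{a})[1/c_i].$ We claim that
$X^\nu$ divides $b(X,Y)$ in the Noetherian ring $S \otimes \cR.$

It suffices to check this in the completed local ring $\cO$ at each prime
ideal $\mathfrak{p}$ containing $X.$ Modulo $\mathfrak{p}$ we have
$F_2(X,Y,z) \equiv z(z - 1).$ By Hensel's lemma,
$F_2(X,Y,z) = (z - z_1)(z - z_2)$ over $\cO,$ where $z_1 - z_2$ is a unit.
By \eqref{F12},
$$
(b - X^\nu z_1)(b - X^\nu z_2) = 0 \quad \mbox{in } \cO.
$$
Put $\mathfrak{q} = \mathfrak{p} \cap S.$ The ring $\cO/\mathfrak{q}\cO$ is a
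completed local ring of the affine line over a field, so it is a domain.
The image of $X$ in it is nonzero, since $c_i$ is invertible. Our two factors
differ by a unit times $X^\nu,$ so one of them has a nonzero image.
For a flat local homomorphism of Noetherian local rings, an element that is
not a zero divisor in the closed fiber is not a zero divisor
\cite[Corollary to Theorem~22.5]{Matsumura}. Applying this to
$S_{\mathfrak{q}} \to \cO,$ we see that the other factor is zero.
The claim follows.

Thus there are an integer $\kappa'$ and elements $Z_i \in S_0 \otimes \cR$
such that $c_i^{\kappa'} b(X,Y) - X^\nu Z_i \in \mathfrak{a} \otimes \cR$ for
all $i.$ Return to the given $X, Y,$ choose $i$ with $|c_i| = \xi,$ and put
$Z = Z_i/c_i^{\kappa'}.$ Since $\Phi(X,Y) = O(m)$ and
$b(X,Y) = X^\nu \zeta(X) + O(m),$ we get
$$
\|X^\nu (Z - \zeta(X))\|_3 \le C\xi^{-\kappa'}\|m\|_3 .
$$
Apply $(*)$ to the functions $X/\xi$ with $2 < s < 3.$ The maximum principle
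gives the required estimate with $\kappa = \kappa' + \nu.$

\emph{Step 2. The factor $\xi^{-\kappa}$ can be removed.}

If $\|m\|_3 \ge \xi^{\kappa+1},$ take for $Z$ the Taylor polynomial of $\zeta$
of degree $\kappa,$ evaluated at $X.$ Otherwise the error $e = Z - \zeta(X)$
from Step~1 satisfies $\|e\|_2 \le C\xi.$ Replace $Z$ by $Z - F_2(X,Y,Z).$
Since $F_2(X, \psi(X), \zeta(X)) = 0,$ the new error is
$$
e\,\bigl(1 + \phi_1(X) - 2\zeta(X) - e\bigr) + O(m) = O(\xi)\, e + O(m).
$$
It is again $O(\xi).$ After $\kappa$ such replacements
$\|e\|_2 \le C\|m\|_3,$ and $Z$ still lies in a fixed finite-dimensional
subspace of $\cR.$

\emph{Step 3. The estimate can be made pointwise.}

If $m = 0,$ then $e = 0.$ Let $m \ne 0.$ The function $m$ is holomorphic for
$|p| < 4$ and is algebraic of bounded degree, because $\Phi(X, Y - m) = 0.$
For such functions the Bernstein inequality of N.~Roytwarf and Y.~Yomdin
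\cite{RY} states that $\|m\|_3 \le C\|m\|_1,$ where $C$ depends only on the
degree. So $(*)$ applies to the functions $m/\|m\|_3$ with $1 < s < 2.$
Let $R$ be the Hermite interpolation polynomial of $e$ at the zeros of $m$
inside the resulting circle. It is real and has bounded degree.
By Hermite's integral formula over $|p| = 2,$ we have $\|R\|_2 \le C\|e\|_2.$
The quotient $(e - R)/m$ is holomorphic inside the circle and is bounded by
a constant on it. So $Z - R$ has the required property.
\end{proof}

\section{Reduction to a parameter-independent LMI}

\begin{theorem} \label{suff}
Let $K$ be a compact semialgebraic region whose boundary points are all
regular. Let $\cV$ be a finite-dimensional space of rational curves
$\theta : [-1,1] \to \bR^2$ without poles on $[-1,1].$ Then the set
$$
\cE = \{ \theta \in \cV \mid \theta(p) \in K \;\; \forall p \in [-1,1] \}
$$
is representable.
\end{theorem}

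\begin{proof}
We may enlarge $\cV$ to contain the constants. Let $w$ be a common
denominator that is positive on $[-1,1].$ Fix $\theta_0 \in \cE$ and
$p_0 \in [-1,1].$ We shall find a neighborhood $\cN$ of $\theta_0$ and a
segment $\Delta,$ which is a neighborhood of $p_0$ in $[-1,1],$ such that on
$\cN$ the condition $\theta(\Delta) \subset K$ is equivalent to membership in
a representable set.

This is trivial if $\theta_0(p_0)$ is an interior point of $K.$ Otherwise
take that point as the origin, and consider the boundary arc $x \ge 0.$
If it is not straight, use the coordinates of Section~5. Apply
Lemma~\ref{lift} to a small disk centered at $p_0,$ after an affine change of
$p.$ Its hypotheses hold for all $\theta$ near $\theta_0.$ Then apply
Lemma~\ref{cert} with the resulting $C_0.$ Finally, take $\cN$ and $\Delta$
sufficiently small. If $\theta = (X,Y) \in \cN$ and $\theta(\Delta) \subset K,$
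then $(X,Y,Z)$ maps $\Delta$ into the part of $\Omega$ where $P \ge 0.$
So $H = P(X,Y,Z)$ solves the parameter-dependent LMI
\begin{equation}
H(p) \ge 0, \quad
\ell_t(\theta(p)) = \varphi(t)^\top H(p) \varphi(t)
\qquad \forall p \in \Delta, \; t \in [0, \delta].
\label{pdlmi}
\end{equation}
Moreover, $w^j H$ is a polynomial of bounded degree for a fixed $j.$
Conversely, \eqref{pdlmi} with $t = X(p)$ gives $Y(p) \ge \psi(X(p))$
whenever $X(p) \ge 0.$

The equalities in \eqref{pdlmi} define an affine subspace in the
finite-dimensional space of pairs $(\theta, w^jH).$ The inequality is
representable by the matrix Markov--Luk\'acs theorem. For a straight arc we
use instead the inequality of its supporting half-plane on $\Delta.$ On $\cN,$
the conditions for the two arcs together are equivalent to
$\theta(\Delta) \subset K.$

Cover $[-1,1]$ by finitely many segments $\Delta.$ It follows that $\theta_0$
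has a compact polyhedral neighborhood whose intersection with $\cE$ is
representable. The set $\cE$ is compact and convex, so it is the convex hull
of finitely many such intersections. By \cite{HN} it is representable.
\end{proof}

The set $\Gamma$ in \eqref{fdi} is a finite union of images of $[-1,1]$ under
linear-fractional maps $\lambda(p).$ On each of them $z^*Gz$ is a rational
curve without poles that depends linearly on $G.$ So Theorem~\ref{suff} shows
that 3 implies 1. Theorem~\ref{main} is proven.

\section{S-procedure and matrix frequency-domain inequality}

Consider the region
$$
K_0 = \{ (x,y) \mid y \ge \max(x,0)^2 \}
= \{ (x,y) \mid y - 2xs + s^2 \ge 0 \;\; \forall s \ge 0 \}.
$$
By Lemma~\ref{enter} with $\kappa = 2,$ the set $\cE_{10}(K)$ is not
representable for any semialgebraic region $K$ that coincides with $K_0$
near the origin.

The S-procedure with one indefinite constraint is lossless, and a
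semidefinite inequality with one polynomial parameter is representable.
Nevertheless, these two exact reductions cannot be combined.

\begin{corollary}
Let $F$ be an indefinite quadratic form on $\bR^n$ or an indefinite Hermitian
form on $\bC^n.$ Consider forms $F_0(p, \cdot)$ of the same kind that are
polynomials of degree at most $10$ in $p.$ The set of those $F_0$ for which
$$
F(x) \ge 0, \; x \ne 0 \;\; \Rightarrow \;\; F_0(p,x) > 0
\qquad \forall p \in [-1,1]
$$
is not representable. The same is true with $F_0 \ge 0$ in place of $F_0 > 0.$
\end{corollary}

\begin{proof}
The nonstrict set is the closure of the strict one, so it suffices to treat
the former. In suitable coordinates $F = x_1x_2 + F'(x').$ Restrict the forms
$F_0$ to the real plane $x' = 0,$ and intersect the image with the affine
space of forms
$$
Y(p)x_1^2 - 2X(p)x_1x_2 + x_2^2 .
$$
The result is contained in $\cE_{10}(K_0).$ Conversely, let
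$(X,Y) \in \cE_{10}(K_0),$ and add $C|x'|^2$ to the displayed form. For large
$C$ the sum is at least $2\max(-X(p), 0)F(x)$ for all $x$ and $p \in [-1,1].$
So the result equals $\cE_{10}(K_0).$ In the Hermitian case replace $x_1x_2$
by $\mathrm{Re}\, x_1\bar x_2$ and $x_i^2$ by $|x_i|^2.$
\end{proof}

Theorem~5 of \cite{Gusev} gives an LMI for the condition
\begin{equation}
\bigl( z^* G_{ij} z \bigr)_{i,j=1}^m > 0 \quad
\mbox{for all } \lambda \in \Gamma \mbox{ and } z \ne 0
\mbox{ with } (\lambda N - M)z = 0.
\label{mfdi}
\end{equation}
Here $G_{ij} = G_{ji}^*,$ the $n \times n_z$ pencil $\lambda N - M$ has rank
$n$ on $\Gamma,$ and $n_z = n + 1.$ The last hypothesis means that there is a
single input. For $m = 1$ it is not needed \cite{IH}. For $m = 2$ no LMI
covers all systems with two inputs.

\begin{corollary}
Let $m = 2,$ $\Gamma = [-1,1],$ $M = I_2 \otimes (I_5, 0)$ and
$N = I_2 \otimes (0, I_5),$ so that $n = 10$ and $n_z = 12.$ The set of
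matrices $(G_{ij})$ satisfying \eqref{mfdi} is not representable.
\end{corollary}

\begin{proof}
The kernel of $\lambda N - M$ consists of the vectors
$v \otimes (\lambda^5, \ldots, 1)^\top,$ $v \in \bC^2.$ So \eqref{mfdi} says
that a Hermitian form on $\bC^2 \otimes \bC^2$ is positive on nonzero
products $w \otimes v.$ This form is an arbitrary polynomial of degree at
most $10$ in $\lambda.$ Pass to the closure and consider the forms
$$
Y|w_1v_1|^2 + |w_1v_2|^2 + |w_2v_1|^2 + |w_2v_2|^2
- 2(1 + X)\,\mathrm{Re}\,(w_1v_1\bar w_2 \bar v_2).
$$
For $w_1 = v_1 = 1$ and $|w_2v_2| = s$ the minimum is
$Y - 2(|1 + X| - 1)s + s^2.$ Hence the form is nonnegative on products if and
only if $Y \ge \max(|1 + X| - 1, 0)^2.$ This region coincides with $K_0$ near
the origin.
\end{proof}

For a fixed $\lambda$ the condition in this corollary is representable;
see \cite{Fawzi} for this fact and for its failure in higher dimensions.

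The set $\cE_d(K)$ is defined in the same way for $K \subset \bR^l.$
Theorem~\ref{nec} applies to every two-dimensional section of $K,$ and so
gives a necessary condition in all dimensions.

\begin{corollary}
If a closed convex set $K \subset \bR^l$ has a non-exposed face, then
$\cE_d(K)$ is not representable for some $d.$
\end{corollary}

\begin{proof}
We may assume that $K$ has nonempty interior. Let $a$ be a relative interior
point of the face. The intersection of $K$ with all its supporting
hyperplanes at $a$ is an exposed face, so it contains a point $b$ outside the
given face. Intersect $K$ with the plane through $a,$ $b$ and an interior
point. The segment $[b,a]$ lies on the boundary of the section and cannot be
extended in it beyond $a.$ Every supporting line of the section at $a$
extends to a supporting hyperplane of $K,$ and so contains $b.$ Thus a
boundary segment ends at a point that is not a corner.

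Such a point is not regular. Otherwise, with the segment on the $x$-axis, one
of $\psi_1, \psi_2$ would be zero. The other would be analytic, nonnegative
by convexity, and nonpositive on one side of zero. It would vanish too, and
the segment would extend.
\end{proof}

\section{Examples}

Suppose that a compact region is bounded by finitely many segments and
circular arcs. By Theorem~\ref{main}, it admits a Yakubovich lemma if and
only if adjacent pieces lying on different lines or circles always meet at
corners. Indeed, at a tangential junction the piece of greater curvature
continues into the interior, and Lemma~\ref{enter} applies with $\kappa = 2.$
So for a rectangle with rounded corners, or for the convex hull of a disk and
an outside point, the inclusion \eqref{fdi} has no LMI description already
for a stable system of order ten.

Every compact region bounded by a nonsingular oval of a real algebraic curve
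admits a Yakubovich lemma, whether or not the curvature vanishes. So does one
lobe of the lemniscate $(x^2 + y^2)^2 = x^2 - y^2.$ Both its arcs have an
inflection at the node, but the node is a corner of the lobe.

Finally, consider the region $|x|^r + |y|^r \le 1,$ where $1 \le r < \infty.$
For irrational $r$ it is not semialgebraic. For rational non-integer $r$
Lemma~\ref{sing} applies at the point $(0,-1),$ and for odd $r \ge 3$
Lemma~\ref{flex} applies there. So this region admits a Yakubovich lemma
exactly when $r = 1$ or $r$ is an even integer.

\end{document}
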